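\documentclass[10pt, a4paper, reqno]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\renewcommand{\qedsymbol}{$\diamondsuit$}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}

\begin{document}

\title[Left invertibility and roots of unity]{Left invertibility of
scalar quantized linear systems: a roots of unity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the system $x^+=ax+u$ with output $\lfloor x\rfloor$, whose
inputs range over a finite set with minimum spacing $d$. Dubbini,
Monge and Bicchi proved that, among the real algebraic $a$ of bounded
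degree, uniform left invertibility and uniform left D-invertibility
differ for only finitely many $a$ outside any neighbourhood of the
points $|a|=d-1$. We give a short proof of this theorem. The original
one combines Kronecker's theorem with a lattice covering estimate in
terms of the Mahler measure. We keep Kronecker's theorem and replace
the estimate by one explicit sum over roots of unity, followed by
Lagrange interpolation. An example shows that exceptions can
accumulate at both points, and that the bound on the degree cannot be
removed.
\end{abstract}

\maketitle

\section{Introduction}

A control system is left invertible when its outputs determine its
inputs. For linear systems the question is classical
(\cite{Brok,Silv}). When the output is quantized, as in \cite{Del},
the answer can depend on arithmetic properties of the coefficients,
even in dimension $1$.

We deal with the system $x^+=ax+u$, where $u$ belongs to a finite set
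with minimum spacing $d$ and only the integer part of $x$ is observed.
Uniform left invertibility (ULI) asks that different inputs put the
states in different cells of the quantizer within a bounded time.
Uniform left D-invertibility (ULDI) asks that they put the states at
distance at least $1$, and amounts to the inequality $|a|\le d-1$.

Contractive quantized systems were treated in \cite{Nev}. Dubbini,
Monge and Bicchi \cite{DMB} showed that ULI and ULDI coincide for
transcendental $a$, and this was extended in \cite{DPB} to matrices
with algebraically independent entries. The main result of \cite{DMB}
(Theorem 5 there, Theorem \ref{th_main} here) concerns algebraic $a$
of bounded degree: for every $\delta>0$, the two notions differ for
only finitely many such $a$ with $\big||a|-(d-1)\big|>\delta$.

Our purpose is to prove this result more simply. The only earlier
proof known to us is that of \cite{DMB}, whose central estimate is
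proved by Dubbini and Monge in \cite[Theorem 1]{DM}. There an
\emph{arbitrary} vector is approximated modulo $1$ by
$(t,ta,\dots,ta^J)$, with an error bound independent of $J$.
Kronecker's theorem and the surjectivity of an integer band matrix
turn this into a lattice covering problem. The minimal polynomial $P$
of $a$ is then factored according to the size of its roots. One factor
is handled by successive rounding, the other by estimates for inverses
of triangular Toeplitz matrices, and the resulting Mahler measure is
compared with the coefficients of $P$.

We observe that it is enough to approximate a \emph{constant} vector,
and for this there is a closed formula, equation \eqref{eq_theta}
below. It works whenever $P$ is large at all nontrivial $N$-th roots of
unity, for a single large $N$. So if ULI and ULDI differ, $P$ is
bounded at many roots of unity, and interpolation leaves finitely many
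choices for $P$. The covering problem, the factorization, the matrix
estimates and the Mahler measure all disappear, and large values of
$|a|$ need no separate argument. We use no result of \cite{DMB} or
\cite{DM}. We do not reprove the estimate of \cite{DM}, which says
more than the theorem requires.

Several ingredients are borrowed. Starting from two orbits whose
difference is periodic, and translating both by $ta^k$ with the help
of Kronecker's theorem, is the strategy of \cite{DMB}. The use of
Gauss's lemma to describe the relations among the powers of $a$ is as
in \cite{DM}. Periodic solutions modulo $1$ of the recurrence defined
by $P$ were used by Zhuravleva \cite{Zhu}, following Dubickas, to keep
$ta^k$ away from the integers when $a$ is a Pisot number; she gives
formulas for the periods $1$, $2$ and $4$. The sum in \eqref{eq_theta}
is the usual Fourier inverse of a circulant matrix, a finite analogue
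of the homoclinic points used to build periodic points in algebraic
dynamics (see \cite{LSV}).

Section 2 gives the definitions and section 3 the classical facts we
need. The theorem is proved in section 4. Section 5 contains examples,
which are not used in the proof. Conclusions and a list of notations
are in sections 6 and 7.

\section{Statement of the problem}

Let $a\in\R$ and let $\U\subset\R$ be finite. As in \cite{DMB}, the
rate of the quantizer and the input and output gains are normalized to
$1$, so the system is
\begin{equation}\label{eq_system}
\left\{\begin{array}{l}
x(k+1)=ax(k)+u(k),\qquad u(k)\in\U,\\
y(k)=\lfloor x(k)\rfloor .
\end{array}\right.
\end{equation}
An \emph{orbit} is a sequence $(x(k))_{k\ge0}$ satisfying
\eqref{eq_system}, with any initial state and any inputs.

\begin{Definition}[\cite{DMB}]\label{def_uli}
The system \eqref{eq_system} is ULI if there are integers $T,l\ge0$
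with the following property. For any two orbits $x,x'$ with inputs
$u,u'$, and any $m>l$ with $u(m)\ne u'(m)$, some
$k\in\{m,\dots,m+T\}$ satisfies
$\lfloor x(k)\rfloor\ne\lfloor x'(k)\rfloor$. The system is ULDI if
the same holds with the conclusion $|x(k)-x'(k)|\ge1$. $\diamondsuit$
\end{Definition}

ULDI clearly implies ULI. The two notions therefore differ exactly
when the system is ULI and not ULDI, and in this case we call $a$
\emph{exceptional} for $\U$. If $\U$ has fewer than two elements both
properties hold vacuously, so we exclude this case. Let $s-d/2$ and
$s+d/2$ be two elements of $\U$ at the minimum distance $d>0$, and put
\[
\rho=\frac{d}{2(|a|+1)} .
\]

We shall use only one kind of pair of orbits. Choose
$\sigma\in\{1,-1\}$ with $\sigma a=-|a|$. For any sequence $w$ with
$w(k+1)=aw(k)+s$, set
\begin{equation}\label{eq_pair}
x^{\pm}(k)=w(k)\pm\rho\,\sigma^k .
\end{equation}
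Since $\sigma-a=\sigma(1+|a|)$, we have
\[
x^\pm(k+1)-ax^\pm(k)=s\pm\sigma^{k+1}d/2 .
\]
Thus $x^+$ and $x^-$ are orbits, and \emph{their inputs differ at
every instant}.

\begin{Proposition}[{\cite[Proposition 1]{DMB}}]\label{prop_uldi}
The system \eqref{eq_system} is ULDI if and only if $|a|\le d-1$, that
is, if and only if $\rho\ge1/2$.
\end{Proposition}

\begin{proof}
If two orbits are at distance less than $1$ at times $m$ and $m+1$,
then $|u(m)-u'(m)|<1+|a|$. When $|a|\le d-1$ this forces $u(m)=u'(m)$,
so the system is ULDI with $T=1$. When $|a|>d-1$, the orbits
\eqref{eq_pair} stay at distance $2\rho<1$, so it is not ULDI.
\end{proof}

\begin{Problem}
Given $\U$, find where the exceptional values of $a$ can accumulate.
$\diamondsuit$
\end{Problem}

\section{Mathematical background}

We write $\|x\|$ for the distance from $x$ to the nearest integer.

\begin{Theorem}[Kronecker; see {\cite[Chapter III]{Cas}}]\label{th_kron}
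Let $\omega_0,\dots,\omega_J$ and $\theta_0,\dots,\theta_J$ be real.
Suppose that $\sum r_k\theta_k\in\Z$ for all integers $r_0,\dots,r_J$
with $\sum r_k\omega_k=0$. Then for every $\eta>0$ there is $t\in\R$
such that $\|t\omega_k-\theta_k\|<\eta$ for $k=0,\dots,J$.
$\diamondsuit$
\end{Theorem}

\begin{Remark}
The theorem is often stated only for linearly independent $\omega_k$
(\cite[Theorem 444]{Har}), and the form above follows at once from
that one. By hypothesis $\omega_k\mapsto\theta_k$ extends to a
homomorphism $\chi$ from the free abelian group $\sum\Z\omega_k$ to
$\R/\Z$. It suffices to make $tb$ close to $\chi(b)$ for each $b$ in a
basis of this group. $\diamondsuit$
\end{Remark}

The \emph{minimal polynomial} of an algebraic number $a$ is the
irreducible $P\in\Z[X]$, with coprime coefficients and positive
leading coefficient, such that $P(a)=0$. By Gauss's lemma, every
$R\in\Z[X]$ with $R(a)=0$ has the form $R=PS$ with $S\in\Z[X]$.

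Finally, for $S\in\Z[X]$ and $N\ge1$ we have
\begin{equation}\label{eq_average}
\frac1N\sum_{\zeta^N=1}S(\zeta)\in\Z ,
\end{equation}
because the average of $\zeta^k$ is $1$ if $N$ divides $k$, and $0$
otherwise.

\section{ULI: the roots of unity approach}

\begin{Definition}\label{def_adm}
A real sequence $(\theta_k)_{k\ge0}$ is \emph{admissible} for $a$ if
$\sum r_k\theta_k\in\Z$ for every polynomial $R=\sum r_kX^k\in\Z[X]$
with $R(a)=0$. $\diamondsuit$
\end{Definition}

The orbits \eqref{eq_pair} give the same output as long as their
midpoint stays near the centres of the cells. This leads to the
following criterion.

\begin{Lemma}\label{lem_criterion}
Let $a\ne1$ and $c=\frac12-\frac{s}{1-a}$. If some admissible sequence
satisfies $|\theta_k-c|<\frac12-\rho$ for all $k$, then the system
\eqref{eq_system} is not ULI.
\end{Lemma}

\begin{proof}
Fix $J$. Theorem \ref{th_kron}, with $\omega_k=a^k$ and $\eta$ small
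enough, gives $t\in\R$ such that $\|ta^k-c\|<\frac12-\rho$ for
$0\le k\le J$. The sequence $w(k)=ta^k+\frac{s}{1-a}$ satisfies
$w(k+1)=aw(k)+s$, and $\|w(k)-\frac12\|<\frac12-\rho$ for
$0\le k\le J$. For these $k$ the interval $[w(k)-\rho,w(k)+\rho]$
contains no integer. So the orbits \eqref{eq_pair} have equal outputs
up to time $J$, while their inputs differ at every instant. As $J$ is
arbitrary, the system is not ULI.
\end{proof}

\subsection{Transcendental $a$}

\begin{Theorem}[{\cite[Theorem 2]{DMB}}]\label{th_transc}
For transcendental $a$, ULI and ULDI are equivalent.
\end{Theorem}

\begin{proof}
Every sequence is admissible. If the system is not ULDI then
$\rho<1/2$, and Lemma \ref{lem_criterion} applies with $\theta_k=c$.
\end{proof}

\subsection{Algebraic $a$}

The constant sequence $c$ need no longer be admissible, so we replace
it by a periodic one.

\begin{Lemma}\label{lem_formula}
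Let $a$ be a real algebraic number with minimal polynomial $P$, and
let $N\ge2$ be an integer. Suppose that $|P(\zeta)|\ge N^2$ for every
$\zeta\ne1$ with $\zeta^N=1$. Then $a\ne1$, and for every $c\in\R$
there is an admissible sequence with $|\theta_k-c|<1/N$ for all $k$.
\end{Lemma}

\begin{proof}
The hypothesis excludes $P=X-1$, so $a\ne1$ and $P(1)$ is a nonzero
integer. Write a multiple of $1/N$ nearest to $cP(1)$ as $q+j/N$, with
$q,j\in\Z$ and $|j|\le N/2$. Define
\begin{equation}\label{eq_theta}
\theta_k=\frac{q}{P(1)}+\frac jN\sum_{\zeta^N=1}\frac{\zeta^k}{P(\zeta)} .
\end{equation}
These numbers are real, since conjugation permutes the terms of the
sum. If $R=\sum r_kX^k\in\Z[X]$ vanishes at $a$, then $R=PS$ with
$S\in\Z[X]$, and by \eqref{eq_average}
\[
\sum_k r_k\theta_k=qS(1)+\frac jN\sum_{\zeta^N=1}S(\zeta)\in\Z .
\]
So the sequence is admissible. Separating the term $\zeta=1$ in
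\eqref{eq_theta} from the others, we get
\[
|\theta_k-c|\le\left|\frac{q+j/N}{P(1)}-c\right|
+\frac12\sum_{\zeta^N=1,\ \zeta\ne1}\frac1{|P(\zeta)|}
\le\frac1{2N}+\frac{N-1}{2N^2}<\frac1N . \qedhere
\]
\end{proof}

\begin{Theorem}[{\cite[Theorem 5]{DMB}}]\label{th_main}
Fix a finite set $\U\subset\R$ with minimum spacing $d$, and an
integer $K\ge1$. Let $E_K$ be the set of real algebraic $a$ of degree
at most $K$ for which ULI and ULDI of the system \eqref{eq_system} are
not equivalent. Then for every $\delta>0$ the set
\begin{equation}\label{eq_set}
\left\{a\in E_K:\ \big||a|-(d-1)\big|>\delta\right\}
\end{equation}
is finite. In particular, $E_K$ is discrete apart from at most two
accumulation points, which satisfy $|a|=d-1$.
\end{Theorem}

\begin{proof}
Fix distinct primes $N_0,\dots,N_K\ge2(d+\delta)/\delta$. Let $a$
belong to the set \eqref{eq_set}, and let $P$ be its minimal
polynomial. The system is not ULDI, so $|a|+1>d+\delta$ by Proposition
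\ref{prop_uldi}. Hence
\[
\frac12-\rho>\frac{\delta}{2(d+\delta)}\ge\frac1{N_i},
\qquad i=0,\dots,K .
\]
The system is ULI, so by Lemma \ref{lem_criterion} the hypothesis of
Lemma \ref{lem_formula} must fail for every $N_i$. That is, there are
$\zeta_0,\dots,\zeta_K$ with
\[
\zeta_i^{N_i}=1,\qquad\zeta_i\ne1,\qquad|P(\zeta_i)|<N_i^2 .
\]
These $K+1$ points are distinct, because $\zeta_i$ has order $N_i$.
Since $\deg P\le K$, Lagrange's formula gives
\begin{equation}\label{eq_lagrange}
P(X)=\sum_{i=0}^KP(\zeta_i)\prod_{n\ne i}\frac{X-\zeta_n}{\zeta_i-\zeta_n}.
\end{equation}
There are finitely many possible tuples $(\zeta_0,\dots,\zeta_K)$, so
the coefficients of $P$ are bounded independently of $a$. They are
integers, so there are finitely many possible $P$, and finitely many
possible $a$.
\end{proof}

\begin{Remark}\label{rem_effective}
The proof gives a computable finite list containing the set
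\eqref{eq_set}. Let $M=\max N_i$, and let $L(\cdot)$ denote the sum of
the absolute values of the coefficients of a polynomial. For $n\ne i$
the root of unity $\zeta_i/\zeta_n\ne1$ has order at most $M^2$, so
$|\zeta_i-\zeta_n|\ge2\sin(\pi/M^2)\ge4/M^2$. Then \eqref{eq_lagrange}
yields
\[
L(P)\le(K+1)M^2\,(M^2/2)^K\le M^{2K+2}.
\]
As $\delta\to0$, the estimate of \cite{DM} gives a smaller bound on
$L(P)$ than this one. $\diamondsuit$
\end{Remark}

\section{Examples}

We first illustrate formula \eqref{eq_theta}.

\begin{Example}
Let $a=7/6$ and $\U=\{-\frac1{36}\pm\frac d2\}$, so that $P=6X-7$ and
$c=1/3$. As $P(1)=-1$, a constant sequence is admissible only if its
value is an integer. Formula \eqref{eq_theta} with $N=3$, $q=0$,
$j=-1$ gives the admissible sequence of period $3$
\[
\frac{49}{127},\ \frac{36}{127},\ \frac{42}{127},\ \dots,
\]
whose terms are within $0.06$ of $c$. Here $\rho=3d/13$, so by Lemma
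\ref{lem_criterion} the system is not ULI for $0<d\le1.9$.
$\diamondsuit$
\end{Example}

To produce exceptional values we need a sufficient condition for ULI.
The parity argument that ends the next proof is a known one: see
\cite[Theorem 1]{Zhu}, where it is credited to Dubickas.

\begin{Proposition}\label{prop_exceptional}
Let $\U=\{\pm d/2\}$ and $h=|a|-(d-1)$, and suppose that $h>0$ and
$|a|(1-h)\ge1$. If $a$ is a root of some $R\in\Z[X]$ with $R(1)$ odd
and $hL(R)\le1$, then $a$ is exceptional.
\end{Proposition}

\begin{proof}
The system is not ULDI, since $h>0$. Write $R=\sum_{k=0}^nr_kX^k$. We
show that the system is ULI with $T=n+1$. If not, after a shift of
time there are orbits $x,x'$ with $u(0)\ne u'(0)$ and equal outputs at
times $0,\dots,n+1$. At these times $z=x-x'$ satisfies $|z|<1$.

If $k\le n$ and $u(k)\ne u'(k)$, then $|z(k+1)|>d-|a|=1-h$. If
moreover $k<n$, then $u(k+1)\ne u'(k+1)$, since otherwise
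$|z(k+2)|>|a|(1-h)\ge1$. By induction, $u(k)=-u'(k)$ and
$|z(k+1)|>1-h$ for $k=0,\dots,n$.

Let $w=(x+x')/2$. For $k=0,\dots,n$ we thus have $w(k+1)=a^{k+1}w(0)$,
and this is the midpoint of two points of one cell at distance more
than $1-h$. Hence $w(k+1)\equiv\frac12+e_k\pmod1$ with $|e_k|<h/2$,
and
\[
0=\sum_{k=0}^nr_kw(k+1)\equiv\frac{R(1)}2+\sum_{k=0}^nr_ke_k\pmod1 .
\]
This is impossible, because $R(1)$ is odd and
$|\sum r_ke_k|<hL(R)/2\le1/2$.
\end{proof}

\begin{Example}\label{ex_sharp}
Let $d=1+\sqrt2$ and $\U=\{\pm d/2\}$. Then $h=|a|-\sqrt2$, and the
condition $|a|(1-h)\ge1$ holds whenever $0<h<1/10$.

\emph{Both accumulation points occur, already for $K=1$.} Let $(p,q)$
be any of the infinitely many solutions of $p^2-2q^2=1$ in positive
integers. Then $p\ge3$ is odd and $q\ge2$ is even. For $a=\pm p/q$ and
$R=qX\mp p$, the integer $R(1)$ is odd, and
\[
h=\frac1{q(p+q\sqrt2)}<\frac1{10},\qquad hL(R)=h(p+q)<1 .
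\]
So these rationals are exceptional, and they accumulate at
$\pm\sqrt2=\pm(d-1)$.

\emph{The bound on the degree is necessary.} For $n\ge1$ the
polynomial $R_n=X^n(2X-3)-2$ has $R_n(1)=-3$ and $L(R_n)=7$. It has a
root $a_n>3/2$, and $a_n-3/2=a_n^{-n}<(2/3)^n$. Since
$0<3/2-\sqrt2<1/10$, the number $a_n$ is exceptional for all large
$n$. So exceptional values of unbounded degree accumulate at
$3/2\ne d-1$. The summary in the abstract of \cite{DMB}, which does
not mention the degree, must therefore be read with the restriction
stated in the theorem itself. $\diamondsuit$
\end{Example}

\section{Conclusions}

To show that a scalar system which is not ULDI is not ULI either, it
suffices to keep $ta^k$ close to one constant modulo $1$ for an
arbitrarily long time. Formula \eqref{eq_theta} and Kronecker's
theorem achieve this unless the minimal polynomial of $a$ is small at
a root of unity of every large prime order. For bounded degree,
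interpolation then gives the theorem of Dubbini, Monge and Bicchi. By
Example \ref{ex_sharp}, neither the two accumulation points nor the
degree bound can be left out of its statement. We have not addressed
systems of higher dimension.

\section{Notations}

\begin{enumerate}
\item $\U$, $d$, $s$: the input set, its minimum spacing, and the
midpoint of two inputs at distance $d$;
\item $\rho=d/(2(|a|+1))$: half the distance between the orbits
\eqref{eq_pair};
\item $w$: the midpoint of two orbits;
\item $\|\cdot\|$: the distance to the nearest integer;
\item $P$: the minimal polynomial of $a$;
\item $(\theta_k)$: an admissible sequence, Definition \ref{def_adm};
\item $c$: the constant to be approximated, Lemma \ref{lem_criterion};
\item $E_K$: the set of exceptional $a$ of degree at most $K$;
\item $L(R)$: the sum of the absolute values of the coefficients
of $R$.
\end{enumerate}

\end{document}
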